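# Inner boxes in parametric tolerable solution sets: a cube-root threshold for semidefinite relaxations under bounded coefficient spread

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well one can approximate a maximal box inside the tolerable solution set of a system $A(p)x=b$ with $n$ unknowns, $K$ interval parameters and independent intervals on the right-hand side. We first consider linear and semidefinite relaxations for a given box center, in which the coefficient rows enter only through the objective. For every fixed $\varepsilon>0$ and $1\le\rho=O(n^{1/(3+\varepsilon)})$, we prove that accuracy within a factor $\rho$ requires size $\exp(\Omega(n/\rho^{3+\varepsilon}))$. The bound is unconditional and holds already for cubes, one equation, coefficients in $\{0,\pm1\}$ and polynomially many parameters. Next, we show that the exponent 3 is optimal for systems of bounded spread, in which the nonzero coefficients of a parameter in an equation, scaled by the box sides, have comparable magnitudes. For these systems a semidefinite relaxation of size $(K+n)^{O(1+n/\rho^3)}$ is accurate within $O(\rho)$. The same analysis gives a polynomial time $O(n^{1/3})$-approximation of their maximal inner box with prescribed side ratios, also when the center is variable.

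*Keywords:* linear equations, dependent interval parameters, tolerable solution set, inner estimation, extended formulation.

*MSC:* 65G40, 90C22, 68W25

## 1. Introduction

An interval $\boldsymbol a=[\underline a,\overline a]$ has mid-point $a^c$ and radius $a^\Delta$. We write $e$ for the vector of ones, $A_{i*}$ for the $i$-th row of a matrix $A$, and $[n]$ for $\{1,\dots,n\}$. Let

$$A(p)=A_0+\sum_{k=1}^K p_kA_k,\qquad A_k\in\mathbb R^{m\times n},\quad K\ge1,$$

and let $\boldsymbol p$ and $\boldsymbol b$ be interval vectors. The parametric tolerable solution set is the convex polyhedron

$$\Sigma:=\{x\in\mathbb R^n\mid A(p)x\in\boldsymbol b\ \text{ for all }p\in\boldsymbol p\}.$$

Fix a vector $d\ge0$ of side ratios. The *tolerance* at a point $\tilde x\in\Sigma$ is

$$\delta^*(\tilde x):=\sup\{\delta\ge0\mid[\tilde x-\delta d,\tilde x+\delta d]\subseteq\Sigma\}.$$

The tolerance for a variable center is $\delta^*:=\sup_{x\in\Sigma}\delta^*(x)$.

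Inner boxes for non-parametric systems were studied by Neumaier [2] and by Beaumont and Philippe [3]. Popova [4] extended the centered approach to parametric systems. Hladík and Popova [1] proved that computing the tolerance is NP-hard. They gave exact methods that are exponential in $K$ or in $n$, and a polynomial heuristic without an accuracy guarantee. The heuristic can in fact return zero when the tolerance is positive (Example 1). This leaves open how the accuracy of a method depends on its size.

The natural benchmark is a factor of order $\sqrt n$ in polynomial time. Factors of square-root order are known for the related problem of zonotope containment [5, 6]. Testing a set of box points fixed in advance cannot do essentially better, since accuracy $\rho$ then needs $\exp(\Omega(n/\rho^2))$ points (Example 2). We show that for the following class of systems the right exponent is $n/\rho^3$.

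**Definition 1.** A vector has *spread at most* $\kappa\ge1$ if the absolute values of any two of its nonzero entries differ by a factor of at most $\kappa$. A system with side ratios $d$ has spread at most $\kappa$ if all the vectors $A_{k,i*}\operatorname{Diag}(d)$, $k\in[K]$, $i\in[m]$, do.

No restriction is placed on $A_0$, $\boldsymbol p$ or $\boldsymbol b$. For cubes, the spread is one whenever $A_1,\dots,A_K$ have entries in $\{0,\pm1\}$, as in the nodal equations of resistive networks.

In this work we prove that every linear or semidefinite relaxation of the tolerance at a given center, in the sense of Definition 2, needs size $\exp(\Omega(n/\rho^{3+\varepsilon}))$ to be accurate within $\rho$, even for spread one. We then give a relaxation that nearly attains this bound for bounded spread. Thus, for bounded spread, polynomial size suffices for the factor $O(n^{1/3})$ and not for $n^{1/3-\varepsilon}$. We know of no published bound of either kind for this problem.

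Lower bounds for general semidefinite relaxations originate with Lee, Raghavendra and Steurer [7]. Kothari and Lin [8] and Pelleriti and Pokutta [9] recently obtained exponential bounds for constant-factor approximation of constraint satisfaction problems. We use the rank theorem of [9] as a tool. Our contribution to the lower bound is a family of systems in which a polynomially large gap costs only $\rho^{3+\varepsilon}$ unknowns per unit of independence. It builds on random constraint systems with code predicates over large alphabets [10, 11] and on randomly supported independence [12].

The upper bound uses rows of the data as test directions. Guth, Maldague and Urschel [13] and Hopkins and Tiegel [14] used this idea for hypercontractive matrix norms. To obtain the whole trade-off we combine many rows into one direction, with a leave-one-out normalization.

Section 2 defines the relaxations. Section 3 proves the lower bound, and Section 4 presents the algorithms. Section 5 contains two examples, and the paper ends with the questions that remain open.

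## 2. Tolerances and Their Relaxations

Let $\tilde x\in\Sigma$. The set $\Sigma$ is defined by $2m$ inequalities, each required for all $p\in\boldsymbol p$. Consider $A(p)_{i*}x\le\overline b_i$; the lower bounds are treated in the same way after a change of sign. Choose $\varsigma_k\in\{\pm1\}$ with $\varsigma_kA_{k,i*}\tilde x\ge0$, and substitute

$$p_k=p_k^c+\varsigma_kp_k^\Delta(1-2z_k),\qquad z_k\in[0,1].$$

Denote by $p^*$ the parameter vector with all $z_k=0$. Define $w\in\mathbb R^{K+1}$ and a matrix $N$ with rows $N_0,\dots,N_K$ by

$$\begin{aligned}
w_0&:=\overline b_i-A(p^*)_{i*}\tilde x, & N_0&:=A(p^*)_{i*}\operatorname{Diag}(d),\\
w_k&:=2p_k^\Delta|A_{k,i*}\tilde x|, & N_k&:=-2\varsigma_kp_k^\Delta A_{k,i*}\operatorname{Diag}(d).
\end{aligned}\tag{1}$$

Then $w\ge0$. We say that $N$ has spread at most $\kappa$ if $N_1,\dots,N_K$ do. Put

$$\mathcal C:=\{z\in\mathbb R^{K+1}\mid0\le z_k\le z_0,\ k\in[K]\}.$$

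By substitution and homogeneity, the point $\tilde x+\delta\operatorname{Diag}(d)t$ satisfies the inequality for all $p\in\boldsymbol p$ if and only if

$$\delta\,z^\top Nt\le w^\top z\qquad\text{for all }z\in\mathcal C.\tag{2}$$

When $w_0>0$, define the polytope $Z_w:=\{z\in\mathcal C\mid w^\top z=1\}$ and the norm

$$\|N\|_w:=\max\{z^\top Nt\mid z\in Z_w,\ t\in[-e,e]\}.$$

The largest $\delta$ allowed by the inequality is then $1/\|N\|_w$. The tolerance $\delta^*(\tilde x)$ is the least of the values allowed by the $2m$ inequalities.

**Definition 2.** Let $w\ge0$ and $w_0>0$.

- A *relaxation for $w$ of size $r$* is a set $R\subseteq\mathbb R^{(K+1)\times n}$ that contains $zt^\top$ for all $z\in Z_w$ and $t\in[-e,e]$, and is an affine image of a set defined by linear equations and one linear matrix inequality of order $r$.
- The relaxation has *ratio $\rho$* on a class of matrices if, for every $N$ in the class,
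$$\operatorname{val}_R(N):=\sup_{Y\in R}\langle N,Y\rangle\le\rho\|N\|_w.$$

Always $\operatorname{val}_R(N)\ge\|N\|_w$, so $1/\operatorname{val}_R(N)$ is a safe tolerance. A linear program with $r$ inequalities is the diagonal case. The set $R$ may depend arbitrarily on $w$, while $N$ enters only through the objective. This is the usual model of extended formulations [15].

The methods of [1] for a given center fit this definition. The exact ones correspond to the convex hull of the matrices $zt^\top$. The heuristic corresponds to the value

$$\frac1{w_0}\Big(\Big\|N_0+\frac12\sum_{k=1}^KN_k\Big\|_1+\frac12\sum_{k=1}^K\|N_k\|_1\Big),$$

for which $R$ is a linear image of a cube.

## 3. Lower Bound

**Theorem 1.** *For every $\varepsilon>0$ there are $c,C>0$ with the following property. Let $\rho\ge1$ and $n\ge C\rho^{3+\varepsilon}$. Then there are $K\le Cn\rho^C$, a positive vector $w$ and a family $\mathcal N$ of matrices with entries in $\{0,\pm1\}$ such that every relaxation for $w$ with ratio $\rho$ on $\mathcal N$ has size at least*

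$$\exp\big(cn/\rho^{3+\varepsilon}\big).$$

*For each $N\in\mathcal N$, the number $1/\|N\|_w$ is the tolerance at a given center of a system with one equation, $A_0=0$, $A_k\in\{0,\pm1\}^{1\times n}$ and $d=e$. These systems share $\boldsymbol p$, $\boldsymbol b$ and the center.*

### 3.1. Tools

The *positive semidefinite rank* $\operatorname{rank}_{\rm psd}S$ is the least order of positive semidefinite matrices $P_x,P'_y$ with $S_{xy}=\operatorname{tr}(P_xP'_y)$. We use the following factorization theorem ([15, 16]; see also [9, Theorem 2.4]).

**Fact 1.** *Let $R$ have size $r$, let $Y_y\in R$, and let the inequalities $\langle N_x,Y\rangle\le\Theta$ hold on $R$. Then the matrix with entries $\Theta-\langle N_x,Y_y\rangle$ has positive semidefinite rank at most $r+1$.*

We identify bits with signs. A random string is *$D$-wise uniform* if every set of at most $D$ of its bits is uniformly distributed. Equivalently, every nonconstant multilinear monomial of degree at most $D$ has mean zero. The noise operator $T_\alpha$ multiplies each multilinear monomial of degree $j$ by $\alpha^j$.

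**Fact 2** (Pelleriti and Pokutta [9, Main Theorem 1]). *There are absolute constants $c_1,c_2>0$ such that the following holds. Let $x$ and $y$ be uniform on finite sets, and let $\phi(x)$ and $\psi(y)$ be $2\ell$-wise uniform strings of the same length, $\ell\ge1$. Let $S_{xy}=F_y(\phi(x))\in[0,1]$, where each $F_y$ is a polynomial of degree at most $\ell$. If*

$$\mathbb E_y\,(T_{\alpha^2}F_y)(\psi(y))\le-\gamma$$

*for some $0<\alpha<1$ and $\gamma>0$, then*

$$\gamma\exp\big(c_1\ell(1-\alpha)^{3/2}\big)\le c_2(\operatorname{rank}_{\rm psd}S)^2.$$

The maps $\phi$ and $\psi$ need not be injective. Hence Fact 2 applies to any distributions with rational probabilities.

The next lemma turns approximate independence into exact independence; compare [12].

**Lemma 1.** *Let $\mathcal F$ be a set of $J$ multilinear monomials that includes the constant $1$, and let $U$ be a finite list of strings. Suppose that the average of $\chi\chi'$ over $U$ has absolute value at most $1/(3J)$ for all distinct $\chi,\chi'\in\mathcal F$. Then there is a rational probability distribution on $U$ under which every nonconstant $\chi\in\mathcal F$ has mean zero.*

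*Proof.* The matrix $\Gamma$ of these averages is $I+E$, where every column of $E$ has $\ell_1$-norm at most $1/3$. Let $e_1$ be the unit vector indexed by the constant monomial, and put $a:=\Gamma^{-1}e_1$. By the Neumann series, $\|a-e_1\|_1\le1/2$. Thus $f:=\sum_\chi a_\chi\chi$ is rational and at least $1/2$ everywhere. The equation $\Gamma a=e_1$ says that $f/|U|$ is the required distribution. $\square$

### 3.2. Construction of the systems

Fix an even integer $\tau\ge6$ and put $\eta:=14/(\tau-2)$. Let $Q=2^h$ be sufficiently large in terms of $\tau$, and let $W$ be a positive integer. Set

$$\mathbb F:=\mathbb F_2^h,\qquad q:=Q(Q-1),\qquad\theta:=6\tau Qh,\qquad M:=Q^{5\tau},\qquad G:=Q^5W.$$

For a word $u\in\mathbb F^Q$, let $H(u)\in\{\pm1\}^q$ have the entries $(-1)^{\beta\cdot u_i}$, where $i\in[Q]$ and $\beta\in\mathbb F\setminus\{0\}$.

For a fixed $t\in\{\pm1\}^q$ and a uniform $u$,

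$$\Pr\big[H(u)^\top t>\theta\big]\le Q^{-6\tau}.\tag{3}$$

Indeed, $H(u)^\top t$ is a sum of $Q$ independent variables $X_i$ with $|X_i|\le Q$. Orthogonality of characters gives $\mathbb EX_i=0$ and $\mathbb EX_i^2=Q-1$. Since $\exp(x)\le1+x+x^2$ on $[-1,1]$, we have $\mathbb E\exp(X_i/Q)\le1+1/Q$. Markov's inequality bounds the probability by $\exp(1-6\tau h)\le Q^{-6\tau}$.

**Lemma 2.** *There is a list $U$ of $M$ words in $\mathbb F^Q$ such that:*

1. *under some rational distribution $\nu$ on $U$, any $\tau$ symbols of the word are uniform on $\mathbb F^\tau$;*
2. *for every $t\in\{\pm1\}^q$, fewer than $Q^2$ members $u$ of $U$ satisfy $H(u)^\top t>\theta$.*

*Proof.* Choose the words independently and uniformly. There are $J\le Q^{2\tau}$ monomials that involve bits of at most $\tau$ symbols. By Hoeffding's inequality, the hypothesis of Lemma 1 fails for them with probability at most

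$$2J^2\exp\big(-M/(18J^2)\big)\le2Q^{4\tau}\exp(-Q^\tau/18)<1/2.$$

By (3), the second property fails with probability at most $2^q(MQ^{-6\tau})^{Q^2}<1/2$. $\square$

Next we choose $G$ *scopes* $\varphi_g\in[W]^Q$. For $S\subseteq[G]$ and $g\in S$, call a position $i\in[Q]$ of $g$ *shared in $S$* if $\varphi_g(i)=\varphi_{g'}(i)$ for some other $g'\in S$.

**Lemma 3.** *The scopes can be chosen so that every nonempty $S\subseteq[G]$ with $|S|\le D:=\lfloor W/Q^{1+\eta}\rfloor$ has a member with at most $\tau$ positions shared in $S$.*

*Proof.* Choose all values $\varphi_g(i)$ independently and uniformly. Suppose that a set $S$ of size $s$ violates the claim, and expose its scopes in order. A class of $j\ge2$ coinciding positions contains $j-1\ge j/2$ repetitions of an earlier value. So there are at least $s\tau/2$ repetitions. Each has conditional probability at most $s/W$.

Using $\tau\ge6$, the probability that some set of size $s\le D$ violates the claim is at most

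$$\binom Gs\binom{sQ}{s\tau/2}\Big(\frac sW\Big)^{s\tau/2}
\le\Big[\frac{3G}s\Big(\frac{Qs}W\Big)^{\tau/2}\Big]^s
=\Big[3Q^6\Big(\frac{Qs}W\Big)^{\tau/2-1}\Big]^s
\le\Big(\frac3Q\Big)^s.$$

The last step uses $\eta(\tau/2-1)=7$. The sum over $s\ge1$ is less than one. $\square$

Fix $U$, $\nu$ and the scopes, and assume $n\ge Q^2W+1$. We use $K:=GM$ parameters, indexed by the pairs $(g,u)\in[G]\times U$. Apart from the first column, we index $qW$ columns by the triples

$$(i,j,\beta)\in[Q]\times[W]\times(\mathbb F\setminus\{0\}).$$

The remaining columns will be zero.

For each *shift* $\sigma=(\sigma_1,\dots,\sigma_G)\in(\mathbb F^Q)^G$, define $N^\sigma$ as follows. Its row $N^\sigma_0$ is zero. Its row $(g,u)$ has the entry $1$ in the first column, the vector $H(u+\sigma_g)$ in the columns $(i,\varphi_g(i),\beta)$, and zeros elsewhere. Put

$$w_0:=G\theta,\qquad w_k:=\theta+1\quad(k\in[K]).$$

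These data come from a system with one equation. Take

$$A_0=0,\quad A_k=N^\sigma_k,\quad\boldsymbol p=[0,e],\quad\overline b=G\theta,\quad d=e,\quad\tilde x=(-\theta-1,0,\dots,0)^\top.$$

Then (1) returns exactly $(w,N^\sigma)$. We choose $\underline b$ so negative that, for every $\sigma$, the upper bound alone determines the tolerance.

**Lemma 4.** *There is a rational, $W$-wise uniform distribution on shifts such that $\|N^\sigma\|_w\le1$ for every $\sigma$ in its support.*

*Proof.* For $t\in\{\pm1\}^n$, let $t^g$ be its restriction to the columns $(i,\varphi_g(i),\beta)$, and put

$$E_g(t):=\sum_{u\in U}\max\{H(u+\sigma_g)^\top t^g-\theta,\,0\}.$$

Adding $\sigma_g$ only changes the signs of some coordinates of $H(u)$, and these signs do not depend on $u$. Hence Lemma 2 gives $E_g(t)\le Q^2q\le Q^4$ for every shift.

Now let $\sigma$ be uniform and $t$ fixed. The events $E_g(t)>0$ are independent, and by (3) each has probability at most $Q^{-\tau}$. Put $n_1:=Q^2W$, so that $G=Q^3n_1$. Call $\sigma$ *good* if, for every $t$, fewer than $n_1$ of these events occur. At most $n_1$ coordinates of $t$ are relevant. Therefore the fraction of shifts that are not good is at most

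$$2^{n_1}\binom G{n_1}Q^{-\tau n_1}\le(6Q^{3-\tau})^{n_1}\le4^{-n_1}.$$

For a good shift we have $\sum_gE_g(t)\le n_1Q^4\le G\theta$. So for $z\in\mathcal C$ and $t\in\{\pm1\}^n$,

$$z^\top N^\sigma t\le(\theta+1)\sum_{k=1}^Kz_k+z_0\sum_{g=1}^GE_g(t)\le w^\top z.$$

This proves $\|N^\sigma\|_w\le1$.

A shift has $GQh\le Q^7W$ bits. The number $J$ of monomials of degree at most $W$ is thus at most $(3Q^7)^W$, and $4^{-n_1}\le1/(4J)$. A nonconstant monomial has mean zero over all shifts. Its average over the good shifts therefore has absolute value at most

$$\frac{4^{-n_1}}{1-4^{-n_1}}\le\frac1{3J}.$$

Lemma 1 completes the proof. $\square$

### 3.3. Proof of Theorem 1

Choose $\tau$ with $\eta\le\varepsilon/2$. Let $Q=2^h$ be the least power of two that is large enough for Section 3.2 and satisfies $Q\ge100\tau h\rho$. Then $Q=O(\rho\log2\rho)$; here and below the constants depend only on $\varepsilon$. Put

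$$W:=\lfloor(n-1)/Q^2\rfloor,\qquad\ell:=\lfloor D/2\rfloor.$$

If $C$ is large enough, then $n\ge C\rho^{3+\varepsilon}$ implies

$$\ell\ge h,\qquad\ell h^{-3/2}=\Omega(n/\rho^{3+\varepsilon}),\qquad K\le nQ^{5\tau+3}\le Cn\rho^C.\tag{4}$$

Let $\mathcal N$ consist of the matrices $N^\sigma$ with $\sigma$ in the support given by Lemma 4. Let $R$ be a relaxation of size $r$ with ratio $\rho$ on $\mathcal N$. The choice of $Q$ gives

$$\operatorname{val}_R(N^\sigma)\le\rho\le\Theta:=\frac q{4(2\theta+1)}.\tag{5}$$

We now select points of $R$. Let $y=(\lambda,u^1,\dots,u^G)$, where $\lambda\in\mathbb F^{[Q]\times[W]}$ is uniform, each $u^g$ has distribution $\nu$, and all choices are independent. Define a string $\psi(y)\in(\mathbb F^Q)^G$ by

$$\psi(y)_{g,i}:=u^g_i+\lambda_{i,\varphi_g(i)}.$$

This string is $D$-wise uniform. To see this, consider a nonconstant monomial $(-1)^{\sum_{g,i}\omega_{g,i}\cdot\psi(y)_{g,i}}$ of degree at most $D$. The set $S:=\{g\mid\omega_g\ne0\}$ has at most $D$ elements, so some $g\in S$ has at most $\tau$ positions shared in $S$. There are two cases.

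- If $\omega_{g,i}\ne0$ at an unshared position $i$, then averaging over $\lambda_{i,\varphi_g(i)}$ gives zero.
- Otherwise $\omega_g$ has between $1$ and $\tau$ nonzero symbols, and averaging over $u^g$ gives zero.

Let $z^y$ have the value $1/(G(2\theta+1))$ in the coordinates $0$ and $(g,u^g)$, $g\in[G]$, and zero elsewhere. Then $z^y\in Z_w$. Let $t^y$ have the entry $(-1)^{\beta\cdot\lambda_{i,j}}$ in the coordinate $(i,j,\beta)$, and zero elsewhere. We have

$$(z^y)^\top N^\sigma t^y=\frac q{2\theta+1}\,V_y(\sigma),\qquad
V_y(\sigma):=\frac1{Gq}\sum_{g,i}\sum_{\beta\ne0}(-1)^{\beta\cdot(\sigma_{g,i}+\psi(y)_{g,i})}.$$

Put $F_y:=\frac15-\frac45V_y$. This is a polynomial of degree at most $h\le\ell$ in the bits of $\sigma$. The matrix with entries $F_y(\sigma)$ is a positive multiple of the matrix with entries $\Theta-\langle N^\sigma,z^y(t^y)^\top\rangle$. By (5) and $|V_y|\le1$, its entries lie in $[0,1]$. By Fact 1, its positive semidefinite rank is at most $r+1$.

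At $\sigma=\psi(y)$, every signed monomial in the sum defining $V_y$ equals one. With $\alpha:=1-1/(4h)$ we obtain

$$(T_{\alpha^2}F_y)(\psi(y))\le\frac15-\frac45\alpha^{2h}\le-\frac15.$$

Since $2\ell\le D\le W$, both the shifts from Lemma 4 and the strings $\psi(y)$ are $2\ell$-wise uniform. Fact 2 yields

$$\exp\big(c_1\ell(4h)^{-3/2}\big)\le5c_2(r+1)^2.$$

Together with (4), and after increasing $C$ if necessary, this proves the theorem. $\square$

## 4. Algorithms for Bounded Spread

Throughout this section, $\rho\ge1$, the spread is at most $\kappa$, and

$$s:=\lceil\kappa n/\rho^3\rceil.$$

We construct a set of test directions from the rows of $N$. One estimate for this set gives both a relaxation and a direct algorithm.

### 4.1. Test directions

Call an index $k\in[K]$ *heavy* if $\|N_k\|_1>\rho\|N_k\|_2$, and *light* otherwise. For a heavy $k$, put $\xi_k:=N_k^\top/\|N_k\|_2$. A heavy row has more than $\rho^2$ nonzero entries. So the smallest nonzero absolute value in $\xi_k$ is below $1/\rho$, and

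$$\|\xi_k\|_\infty\le a:=\kappa/\rho.\tag{6}$$

This is the only place where the spread is used. We add a dummy index $*$ with $\xi_*:=0$.

For a sequence $I=(k_1,\dots,k_l)$ of heavy or dummy indices and for $j\in[n]$, define

$$y_j(I):=\sum_{r=1}^l\xi_{k_r,j},\qquad
c_j(I):=\Big(a^2+y_j(I)^2+\sum_{r=1}^l\xi_{k_r,j}^2\Big)^{1/2},\qquad
v_j(I):=\frac{y_j(I)}{c_j(I)}.$$

Let $I\setminus r$ denote $I$ without its $r$-th term. For sequences of length $s$, define also

$$v'_j(I):=\frac15\sum_{r=1}^s\frac{\xi_{k_r,j}}{c_j(I\setminus r)}.$$

In this sum each term is normalized by the other terms only. As a result, its mean over independent samples is a positive multiple of the mean of one sample.

**Lemma 5.** *The vectors $v(I)$ and $v'(I)$ lie in $[-e,e]$.*

*Proof.* This is clear for $v(I)$. For $v'(I)$, fix $j$ and write $c=c_j(I)$, $c_r=c_j(I\setminus r)$ and $\zeta_r=\xi_{k_r,j}$. The numbers $c$ and $c_r$ are Euclidean norms of two vectors at distance $\sqrt2|\zeta_r|$. Hence $|c-c_r|\le\sqrt2|\zeta_r|$. By (6) and $c_r\ge a$, this implies $c\le(1+\sqrt2)c_r$. Therefore

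$$\Big|\sum_r\frac{\zeta_r}{c_r}\Big|
\le\frac{|y_j(I)|}c+\sum_r\frac{|\zeta_r|\,|c-c_r|}{c\,c_r}
\le1+(2+\sqrt2)\frac{\sum_r\zeta_r^2}{c^2}<5.\qquad\square$$

Let $\mathcal T_0\subseteq\{\pm1\}^n$ be an explicit 4-wise uniform family of $O(n^2)$ vectors [17]. For a fixed row vector $f$ and a uniform $v\in\mathcal T_0$, we have $\mathbb E(fv)^2=\|f\|_2^2$ and $\mathbb E(fv)^4\le3\|f\|_2^4$. Hölder's inequality gives

$$\mathbb E|fv|\ge\|f\|_2/\sqrt3.\tag{7}$$

The *test set* $\mathcal T(N)$ consists of

- the vectors of $\mathcal T_0$ and the vector $\operatorname{sgn}(N_0)^\top$;
- for each $v(I)$ with $|I|<s$ and each $v'(I)$ with $|I|=s$, a rational point of $[-e,e]$ within Euclidean distance $1/2$ of it.

It has $O(n^2+(K+1)^s)$ elements, and we use the same set for all positive multiples of $N$.

### 4.2. A semidefinite relaxation

We use a moment relaxation in the style of Sherali and Adams [18] and Lasserre [19]. Let $w_0>0$. A linear functional $\Lambda$ on the polynomials in $(z,t)$ of degree at most $s+3$ is *admissible* if

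1. $\Lambda[1]=1$;
2. $\Lambda$ vanishes on the multiples of $w^\top z-1$ and of $t_j^2-1$, $j\in[n]$, within this degree;
3. $\Lambda[gf^2]\ge0$ whenever $f$ is affine and $g$ is a product of at most $s+1$ of the forms $z_k$ and $z_0-z_k$, $k\in[K]$.

Evaluation at a point of $Z_w\times\{\pm1\}^n$ is admissible. By Farkas' lemma, an affine function that is nonnegative on $Z_w$ is a nonnegative combination of the forms in condition 3 plus a multiple of $w^\top z-1$. So condition 3 extends to products of at most $s+1$ such affine functions.

**Proposition 1.** *Suppose that $|z^\top Nv|\le w^\top z$ for all $z\in\mathcal C$ and $v\in\mathcal T(N)$. Then $\Lambda[z^\top Nt]\le20\rho$ for every admissible $\Lambda$.*

*Proof.* Let $z\in Z_w$ and $v\in\mathcal T(N)$. Setting some of $z_1,\dots,z_K$ to zero keeps $z$ in $\mathcal C$ and does not increase $w^\top z$. Apply the hypothesis once keeping only the indices with $N_kv>0$, and once keeping only those with $N_kv<0$. Subtracting cancels the term $z_0N_0v$ and gives

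$$\sum_{k=1}^Kz_k|N_kv|\le2.\tag{8}$$

Averaging over $\mathcal T_0$ and using (7), we get

$$\sum_{k=1}^Kz_k\|N_k\|_2\le2\sqrt3.\tag{9}$$

The test $v=\operatorname{sgn}(N_0)^\top$ with $z=(1,0,\dots,0)^\top$ gives $\|N_0\|_1\le w_0$. Hence $z_0\|N_0\|_1\le1$ on $Z_w$.

*Light rows.* From $\Lambda[z_k(1\pm t_j)^2]\ge0$ we obtain $|\Lambda[z_kt_j]|\le\Lambda[z_k]$. By (9), the row $N_0$ and the light rows together contribute at most

$$1+2\sqrt3\,\rho\tag{10}$$

to $\Lambda[z^\top Nt]$.

*Heavy rows.* Define the affine functions

$$\pi_k:=\tfrac14z_k\|N_k\|_2\quad(k\text{ heavy}),\qquad
\pi_*:=1-\sum_{k\text{ heavy}}\pi_k,\qquad
\mu:=\sum_k\pi_k\xi_k.$$

By (9), the $\pi_k$ form a probability distribution at each point of $Z_w$. In particular, $\|\mu\|_2\le1$ there. The heavy rows contribute exactly $4\Lambda[\mu^\top t]$.

By (8), $|\mu^\top v|\le1/2$ on $Z_w$ for every $v\in\mathcal T(N)$. Allowing for the rational approximation, we obtain

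$$\mu^\top v(I)\le1\quad(|I|<s),\qquad\mu^\top v'(I)\le1\quad(|I|=s)\qquad\text{on }Z_w.\tag{11}$$

Write $\pi_I:=\pi_{k_1}\cdots\pi_{k_l}$. Then $\sum_{|I|=l}\pi_I=1$ identically, and $\Lambda[\pi_I]\ge0$ for $l\le s$.

First we bound the normalizers. Put $\Phi(I):=\sum_jc_j(I)$. Appending an index $k$ to $I$ gives

$$c_j(I,k)^2=c_j(I)^2+2y_j(I)\xi_{k,j}+2\xi_{k,j}^2.$$

By concavity of the square root, $c_j(I)\ge a$ and $\|\xi_k\|_2\le1$, it follows that

$$\Phi(I,k)\le\Phi(I)+\xi_k^\top v(I)+1/a.$$

Multiply by $\Lambda[\pi_I\pi_k]$ and sum over $I$ and $k$. By (11), the quantity $\sum_{|I|=l}\Lambda[\pi_I]\Phi(I)$ increases by at most $1+1/a$ when $l$ increases by one. For $l=0$ it equals $na$. Thus

$$\sum_{|J|=s-1}\Lambda[\pi_J]\Phi(J)\le na+s(1+1/a)\le3s\rho^2,\tag{12}$$

where we used $a=\kappa/\rho$, $s\ge\kappa n/\rho^3$ and $\kappa,\rho\ge1$.

Next we use the vectors $v'(I)$. Summing first over the omitted index gives the polynomial identity

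$$\sum_{|I|=s}\pi_I\,v'_j(I)=\frac s5\,\mu_j\sum_{|J|=s-1}\frac{\pi_J}{c_j(J)}.$$

Multiply by $\mu_j$, sum over $j$ and apply $\Lambda$. By (11),

$$\sum_{|J|=s-1}\sum_{j=1}^n\frac{\Lambda[\pi_J\mu_j^2]}{c_j(J)}\le\frac5s.\tag{13}$$

Finally, condition 3 and $\Lambda[\pi_Jt_j^2]=\Lambda[\pi_J]$ imply

$$\Lambda[\pi_J\mu_jt_j]\le\Big(\frac{\Lambda[\pi_J\mu_j^2]}{c_j(J)}\Big)^{1/2}\big(c_j(J)\Lambda[\pi_J]\big)^{1/2}.$$

Sum over $J$ and $j$, and apply the Cauchy–Schwarz inequality. By (12) and (13), we get $\Lambda[\mu^\top t]\le\sqrt{15}\,\rho$. Adding (10), the total is at most $(1+2\sqrt3+4\sqrt{15})\rho<20\rho$. $\square$

**Theorem 2.** *For every $w\ge0$ with $w_0>0$, there is a relaxation of size at most*

$$(2K+1)^{s+1}(K+n+2),\qquad s=\lceil\kappa n/\rho^3\rceil,$$

*with ratio $20\rho$ on all matrices of spread at most $\kappa$.*

*Proof.* Let $R$ be the set of matrices $(\Lambda[z_kt_j])_{k,j}$ with $\Lambda$ admissible. It is convex and contains the required matrices $zt^\top$. Condition 3 consists of at most $(2K+1)^{s+1}$ matrix inequalities of order $K+n+2$. For $N\ne0$, the matrix $N/\|N\|_w$ satisfies the hypothesis of Proposition 1. $\square$

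The test directions depend on $N$, but they occur only in the analysis of $R$. The relaxation itself does not depend on $N$, so Theorems 1 and 2 concern the same model.

**Corollary 1.** *Let $0<\alpha<1/3$ and $\varepsilon>0$. There is $C$ such that the following statements hold for all large $n$ and for matrices of spread one.*

1. *For every $K\le n^C$ and every $w\ge0$ with $w_0>0$, some relaxation of size at most $\exp(n^{1-3\alpha+\varepsilon})$ has ratio $n^\alpha$.*
2. *For some $K\le n^C$ and some positive $w$, every relaxation with ratio $n^\alpha$ has size at least $\exp(n^{1-3\alpha-\varepsilon})$.*

*In particular, relaxations of size polynomial in $n$ and $K$ attain the ratio $20n^{1/3}$, and cannot attain $n^\alpha$.*

*Proof.* Apply Theorem 2 with $\rho=n^\alpha/20$ and with $\rho=n^{1/3}$. Apply Theorem 1 with $\rho=n^\alpha$ and a sufficiently small value of its parameter $\varepsilon$. $\square$

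### 4.3. Symmetric boxes

The test set also gives an algorithm that needs only linear programming. Given $\tilde x\in\Sigma$, let $\mathcal T$ be the union of the sets $\mathcal T(N)$ over the $2m$ inequalities, and put

$$\hat\delta:=\sup\{\delta\ge0\mid\tilde x\pm\delta\operatorname{Diag}(d)v\in\Sigma\ \text{ for all }v\in\mathcal T\}.\tag{14}$$

The set $\Sigma$ has a linear description of polynomial size with auxiliary variables [1, Section 2.2]. So (14) is a linear program of size polynomial in $|\mathcal T|$, $m$, $n$ and $K$.

**Proposition 2.** *For a system of spread at most $\kappa$,*

$$\delta^*(\tilde x)\le\hat\delta\le20\rho\,\delta^*(\tilde x).$$

*Proof.* The first inequality holds because $\mathcal T\subseteq[-e,e]$. For the second, let $\delta>0$ be feasible in (14), and consider one of the $2m$ pairs $(w,N)$. By (2), the matrix $\delta N$ satisfies the hypothesis of Proposition 1. If $w_0>0$, applying the proposition to point evaluations gives

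$$\delta z^\top Nt\le20\rho\,w^\top z\qquad\text{for all }z\in\mathcal C,\ t\in[-e,e].$$

If $w_0=0$, replace $w_0$ by a positive number and let that number tend to zero. By (2), the box with tolerance $\delta/(20\rho)$ lies in $\Sigma$. $\square$

### 4.4. Variable centers

The test set depends on the center through $N$. We therefore generate the constraints successively.

**Theorem 3.** *Consider a rational system of spread at most $\kappa$ with $0<\delta^*<\infty$, and a rational $\rho\ge1$. One can compute $x$ and $\delta\ge\delta^*/(40\rho)$ with $[x-\delta d,x+\delta d]\subseteq\Sigma$ in time $(K+1)^{O(\lceil\kappa n/\rho^3\rceil)}$ times a polynomial in the input length. In particular, the factor $O((\kappa n)^{1/3})$ is attainable in polynomial time.*

*Proof.* For a fixed rational $\delta>0$, the centers of the inner boxes with tolerance $\delta$ form a polyhedron $P_\delta$. It is defined by the inequalities

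$$A(p)_{i*}x+\delta|A(p)_{i*}|d\le\overline b_i,\qquad
-A(p)_{i*}x+\delta|A(p)_{i*}|d\le-\underline b_i,\tag{15}$$

where $i\in[m]$ and $p$ runs through the vertices of $\boldsymbol p$. Each of them has polynomial encoding length.

Given $x$, check whether $x\in\Sigma$. If so, construct its test set and check the points $x\pm\delta\operatorname{Diag}(d)v$. Whenever a checked point lies outside $\Sigma$, an offending vertex $p$ is found by inspecting signs. One of the corresponding inequalities (15) is then violated at $x$. If all checks succeed, we *accept* $x$, and Proposition 2 shows that $x\in P_{\delta/(20\rho)}$.

The nonemptiness problem for a rational polyhedron of known facet complexity is solvable in polynomial time with a separation oracle [20, Theorem 6.4.1]. Run that algorithm for $P_\delta$ with the above procedure, and stop if a point is accepted. Until then, every answer is a correct answer of a separation oracle for $P_\delta$. So we either obtain a point of $P_{\delta/(20\rho)}$ or correctly conclude that $P_\delta$ is empty.

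The number $\delta^*$ is the optimal value of a linear program with the constraints (15). Hence $2^{-L}\le\delta^*\le2^L$ for some $L$ polynomial in the input length. Run the procedure for all powers of two in this range, and keep the largest one that returns a point. It is at least $\delta^*/2$. $\square$

**Remark 1.** If $\rho\ge\sqrt n$, no row is heavy. The results of this section then hold with $s=1$ and no assumption on the spread. Thus the factor $O(\sqrt n)$ is attainable for every system.

**Remark 2.** Suppose that the spread is at most $\kappa$ for cubes, and let $d>0$ be arbitrary. Split the unknowns into at most $1+\log_2(\max_jd_j/\min_jd_j)$ classes, within each of which the $d_j$ differ by a factor of at most two. Apply Proposition 1 to each class, with test directions that vanish outside the class, and add the estimates. The guarantees persist with $2\kappa$ in place of $\kappa$ and with the ratio multiplied by the number of classes.

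## 5. Examples

**Example 1.** Consider the single equation $px=b$ with $p\in[0,1]$, $\boldsymbol b=[0,1]$ and $d=1$. Here $\Sigma=[0,1]$ and $\delta^*=1/2$. The heuristic of [1, Section 2.2] imposes

$$\big|\tfrac x2-\tfrac12\big|+\tfrac12|x|+\delta\le\tfrac12.$$

The first two terms always sum to at least $1/2$. So the heuristic returns $\delta=0$ even with a variable center, and it has no finite ratio. At $\tilde x=1/2$, formula (14) gives $\hat\delta=1/2$.

**Example 2.** Consider $p\,\sigma^\top x=b$ with $\sigma\in\{\pm1\}^n$, $p\in[-1,1]$, $\boldsymbol b=[-1,1]$ and $d=e$. The spread is one and $\delta^*(0)=1/n$.

Let $\mathcal T\subseteq[-e,e]$ be any set chosen independently of $\sigma$, with $|\mathcal T|<\frac12\exp(n/(2\rho^2))$. By Hoeffding's inequality, some $\sigma$ satisfies $|\sigma^\top v|<n/\rho$ for all $v\in\mathcal T$. For this $\sigma$, formula (14) overestimates the tolerance by a factor greater than $\rho$. The improvement from $n/\rho^2$ to $n/\rho^3$ in Proposition 2 therefore requires directions built from the coefficients.

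## 6. Conclusion

For systems of bounded spread, we determined the trade-off between the size and the accuracy of semidefinite relaxations of the tolerance at a given center. The logarithm of the optimal size is $n/\rho^3$, up to a factor $\rho^\varepsilon$ in the lower bound and $\log(K+n)$ in the upper bound. Hence no subexponential relaxation in this model can give the heuristic of [1] a constant-factor guarantee, and no polynomial one can guarantee $n^{1/3-\varepsilon}$. The factor $O(n^{1/3})$ is attained in polynomial time, also for variable centers.

The lower bound concerns relaxations in the sense of Definition 2, not arbitrary algorithms. It applies to unrestricted systems, but the matching upper bound does not. For them, Theorem 1 and Remark 1 place the best exponent for polynomial size between $1/3$ and $1/2$, and its value remains open. It is also open whether the factor $n^{1/3-\varepsilon}$ is NP-hard to attain.
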